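# Robust Hierarchical Clustering at the Optimal Cluster Size in Near-Quadratic Time

Claude

*Autonomous unpublished manuscript*

## Abstract

The $(\alpha,\nu)$-good neighborhood property models similarity data in which $\nu n$ of the $n$ points are arbitrary and every other point may have $\alpha n$ misleading neighbors. Balcan, Liang, and Gupta showed that if all target clusters have more than $6(\alpha+\nu)n$ points, then a hierarchy with a pruning of error at most $\nu$ can be built in time $O(n^{\omega+1})$. In this paper we determine the cluster size that this task requires. We give an algorithm that succeeds whenever all clusters have more than $\max\{4\alpha+2\nu,\,3\nu\}\,n$ points, and we prove that no algorithm can always succeed once equality is allowed. The algorithm takes $O(n^3)$ time deterministically and $O(n^2\log^2 n)$ time with randomization. We also extend it to clusters made of groups with boundary points, where it tolerates the largest possible fraction of such points.

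## 1 Introduction

Hierarchical clustering is a basic tool for organizing documents, images, and biological sequences. The similarities in these applications usually come from heuristics, so some of them are wrong. The classical linkage methods never undo a merge, and one wrong similarity per point can ruin the tree they produce.

Balcan, Liang, and Gupta (2014) designed a linkage method that provably withstands such errors. They work in the tree model of Balcan, Blum, and Vempala (2008), where an algorithm succeeds if some pruning of its tree is close to an unknown target clustering. Their main theorem assumes the $(\alpha,\nu)$-good neighborhood property and target clusters of size greater than $6(\alpha+\nu)n$. It gives error at most $\nu$ in time $O(n^{\omega+1})$, where $\omega$ is the exponent of matrix multiplication.

Some size condition is needed, since noise can imitate a small cluster. This leads to two questions. How small can the clusters be? And can the tree be built in about the time it takes to read the similarities? We answer both. Our algorithm compares the neighbor lists of two points at two independently chosen lengths. It then links overlapping sets of points, and only when their overlap is too large to consist of outliers.

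### 1.1 Our Results

In Section 3 we give a deterministic $O(n^3)$-time algorithm that succeeds whenever every target cluster has size greater than
$$\max\{4\alpha+2\nu,\;3\nu\}\,n.$$
This is smaller than $6(\alpha+\nu)n$ by a factor between $1.5$ and $2.5$. The pruning has exactly as many nodes as the target has clusters, and it misclassifies only outliers.

In Section 4 we allow each cluster to consist of groups in which only a $\beta$ fraction of the points have a good neighborhood at the scale of the whole cluster. For groups of size at least $g$, we need $\beta>\frac12+\frac{\nu n}{2g}$. At the group size assumed by Balcan et al. (2014), this lowers their requirement $\beta\ge 7/8$ to $\beta\ge 7/12$.

In Section 5 we use sampling to reduce the running time of the first algorithm to $O(n^2\log^2 n)$, with no loss in the size condition or in the error.

In Section 6 we prove that the size condition is exact: if clusters of size equal to the bound are allowed, a suitable tree need not exist. This holds for every ratio of $\alpha$ to $\nu$, provided the bound is at most $n/6$. We also show that the condition on $\beta$ is exact, and that $\Omega(n^2)$ similarities must be read in the worst case.

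### 1.2 Related Work

Balcan et al. (2008) treated the case $\alpha=0$, called $\nu$-strict separation. They generate candidate clusters and then make them laminar, for clusters of size $5\nu n$. Our threshold in this case is $3\nu n$. The good neighborhood property is due to Balcan and Gupta (2010), and the theorem of Balcan et al. (2014) quoted above is the best guarantee for it that we know. Kim et al. (2024) apply the inductive form of that theorem, with its original constant, to causal clustering. For noise-free data, Dreveton et al. (2025) characterize the linkage rules that recover all strictly separated clusters.

Several of our ingredients have earlier sources. Clustering by shared neighbors goes back to Jarvis and Patrick (1973). From Balcan et al. (2014) we take the growing neighborhood threshold, the use of more than $\nu n$ common neighbors as evidence for a link, and the use of medians against boundary points. Section 4 follows the plan of Balcan and Gupta (2010), who first form pure blobs and then link them by a median-based rule. Joining sets with a large overlap appears in Jardine and Sibson (1968) and in clique percolation (Palla et al., 2005). Sampled landmarks are used for fast clustering by Voevodski et al. (2012), among others. The new elements here are the dissimilarity analyzed in Lemma 1, the test analyzed in Lemma 2 together with its sampled form, and the lower bounds.

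### 1.3 Structure of the Paper

Section 2 fixes the model. Section 3 presents and analyzes the basic algorithm, Section 4 handles boundary points, and Section 5 gives the fast version. Section 6 contains the lower bounds, and Section 7 lists open questions.

## 2 Definitions and Formal Setup

We are given a set $S$ of $n$ points and a symmetric similarity function $\mathrm{sim}$ that can be evaluated in constant time. The unknown target clustering is a partition $\{C_1,\dots,C_k\}$ of $S$.

Each point $x$ orders all of $S$, including itself, by decreasing similarity, with ties broken in a fixed way. Let $N_p(x)$ be the set of the first $p$ points in this order. We call these sets the *prefixes* of $x$. Any two prefixes of $x$ are nested.

A *hierarchy* is a family of nonempty subsets of $S$, called nodes, that contains $S$ and all singletons and is *laminar*: any two nodes are nested or disjoint. A *pruning* is a partition of $S$ into nodes.

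To measure error, we match target clusters to distinct nodes of the pruning, treating an unmatched cluster as matched to the empty set. A point is *correct* if it lies in the node matched to its cluster, and *misclassified* otherwise. The pruning is *$\nu$-close* to the target if some matching misclassifies at most $\nu n$ points. Our algorithms provide prunings with exactly $k$ nodes, while our lower bounds allow any number.

### 2.1 Properties of the Similarity Function

Throughout, let $a=\lfloor\alpha n\rfloor$ and $b=\lfloor\nu n\rfloor$. Given a set $B\subseteq S$ of *bad* points, call the points of $G=S\setminus B$ *good*, and write $G_i=C_i\cap G$ and $g_i=|G_i|$.

For $A\subseteq G$, a point $x\in A$ *fits* $A$ if at most $a$ of the first $|A|$ good points in the order of $x$ lie outside $A$. In these terms, the property of Balcan et al. (2014) reads as follows.

**Property 1.** The similarity function satisfies the **$(\alpha,\nu)$-good neighborhood** property if there is a set $B$ of at most $\nu n$ bad points such that, for every $i$, every point of $G_i$ fits $G_i$.

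If $x$ fits $A$, let $P(x,A)$ denote the shortest prefix of $x$ that contains $|A|$ good points.

**Fact 1.** *If $x$ fits $A$, then $P(x,A)$ contains at most $a$ good points outside $A$, and it misses at most $a$ points of $A$.*

*Proof.* The first statement is the definition. The two counts are equal, because the prefix has exactly $|A|$ good points. ∎

## 3 Prefix Overlap Linkage

The algorithm has two integer parameters $r$ and $h$. Unless stated otherwise, $r=2a+b$ and $h=b$. It starts by replacing the similarities with a dissimilarity computed from the orders.

**Definition 1.** Two sets $P,Q$ *agree* if
$$|P\cap Q|>r,\qquad |P\setminus Q|\le r,\qquad |Q\setminus P|\le r.$$
For $x,y\in S$, let
$$\rho(x,y)=\min\{\,|P\cup Q|-r \;:\; P \text{ a prefix of } x,\ Q \text{ a prefix of } y,\ P\text{ and }Q\text{ agree}\,\}.$$
Let $\Gamma_t(x)=\{y\in S:\rho(x,y)\le t\}$.

We will always have $n>r$, so $P=Q=S$ agree and the minimum exists. The function $\rho$ is symmetric, and $\Gamma_t(x)$ grows with $t$.

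Informally, the algorithm raises a level $t$ and lets every point $u$ act as a *pivot*. At level $t$, the pivot tries to extract from $\Gamma_t(u)$ a set that resembles a cluster of size $t$. It collects its successful attempts in a *region* $U(u)$. Regions may overlap, and two pivots are linked when their regions share more than $h$ points. Each point follows the first pivot whose region contains it.

---

**Algorithm 1: Prefix Overlap Linkage**

**Input:** the similarity function on $S$ and integers $r,h\ge0$.

**Step 1.** Compute $\rho$. Set $t_0=\max\{r,2h\}+1$ and $U(u)=\emptyset$ for all $u$. No point has an owner yet.

For $t=t_0,\dots,n$, perform Steps 2–4.

**Step 2 (test).** For each $u$ with $|\Gamma_t(u)|\le t+h$, let
$$K_t(u)=\{y\in\Gamma_t(u):|\Gamma_t(y)\cap\Gamma_t(u)|\ge t\}.$$
Accept this set for $u$ if it has at least $t$ points.

**Step 3 (grow).** For each pivot $u$ with a set accepted at this level, add that set to $U(u)$. Make $u$ the owner of every point in the set that has no owner.

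**Step 4 (link).** Let $H_t$ be the graph on $S$ that joins $u$ and $v$ if $|U(u)\cap U(v)|>h$. For each connected component, the set of points owned by its vertices is a *blob* of level $t$, provided it is nonempty.

**Step 5 (absorb stray points).** Let $\mathcal T_0$ consist of all blobs, all singletons, and $S$. Call a member of $\mathcal T_0$ *heavy* if it has more than $2h$ points, and a *base* if it is a minimal heavy member. For each $z\in S$, choose a base $\phi(z)$ inside the smallest heavy member containing $z$. For each heavy $V$, let $\widehat V=\{z:\phi(z)\subseteq V\}$.

**Output:** the family $\mathcal T$ of all sets $\widehat V$ and all singletons.

---

Blobs of one level are disjoint. Owners never change and $H_t$ only gains edges, so every blob of a level below $n$ lies in a blob of the next level. Hence $\mathcal T_0$ is a hierarchy. The map $V\mapsto\widehat V$ preserves inclusion and disjointness and fixes $S$, so $\mathcal T$ is a hierarchy too.

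**Theorem 1.** *Suppose the similarity function satisfies the $(\alpha,\nu)$-good neighborhood property and every target cluster has size greater than $\max\{4\alpha+2\nu,3\nu\}\,n$. Then Algorithm 1 outputs, in time $O(n^3)$, a hierarchy with a pruning of $k$ nodes in which every good point is correct. In particular, this pruning is $\nu$-close to the target.*

Since the algorithm is deterministic, one tree serves all targets that satisfy the hypothesis. Section 3.1 explains the two terms of the bound, and Section 3.2 contains the proof.

### 3.1 Intuition of the Algorithm

Two points $x,y\in G_i$ have nearly equal prefixes $P(x,G_i)$ and $P(y,G_i)$. The lengths of these prefixes can differ by $b$, since one point may rank the bad points early and the other late. Definition 1 therefore lets the two lengths vary separately. Prefixes of good points from different clusters, in contrast, cannot agree until each has run through its own cluster, and by then their union is large. This argument needs $g_i>4a+b$, and it removes the effect of $\alpha$ entirely.

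What remains is that a bad point can be $\rho$-close to several clusters and join them in a chain. The test in Step 2 ensures that even a bad pivot cannot accept a mixed set too early. If accepted sets have more than $2b$ points, then each has more than $b$ good points, which is an overlap that bad points alone cannot produce. This argument needs $g_i>2b$.

A cluster may also contain up to $b$ bad points. Adding them to the two requirements gives the bound $\max\{4a+2b,3b\}$.

### 3.2 Correctness under the Good Neighborhood Property

In this subsection we assume only that $|B|\le b$, that $G_1,\dots,G_k$ partition $G$, that every good point fits its own $G_i$, and that
$$r\ge 2a+b,\qquad h\ge b,\qquad g_i>\max\{r+2a,\,2h\}\ \text{ for all } i. \tag{1}$$
In particular $t_0\le g_i\le n$. Correctness comes from Lemmas 1–4 and the running time from Lemmas 5 and 6.

**Lemma 1.** *Let $A,A'\subseteq G$ each have more than $r+2a$ points.*

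1. *If $x$ and $y$ both fit $A$, then $\rho(x,y)\le|A|$.*
2. *If $x$ fits $A$, $y$ fits $A'$, and $A\cap A'=\emptyset$, then $\rho(x,y)>\max\{|A|,|A'|\}$.*

*Proof.* For the first claim, let $P=P(x,A)$ and $Q=P(y,A)$. By Fact 1, $|P\cap Q|\ge|A|-2a>r$. A point of $P\setminus Q$ is a point of $A$ missed by $Q$, a good point of $P$ outside $A$, or a bad point. So $|P\setminus Q|\le2a+b\le r$, and likewise $|Q\setminus P|\le r$. Thus $P$ and $Q$ agree. Moreover $|P\cup Q|\le|A|+2a+b\le|A|+r$.

For the second claim, let $P^*=P(x,A)$ and $Q^*=P(y,A')$, and let $P,Q$ be agreeing prefixes of $x,y$. We rule out three cases.

- Suppose $P\subseteq P^*$ and $Q\subseteq Q^*$. Every good point of $P^*\cap Q^*$ is outside $A$ or outside $A'$. Hence $|P\cap Q|\le2a+b\le r$, a contradiction.
- Suppose $P\subseteq P^*$ and $Q\supseteq Q^*$. Then $Q$ has at least $|A'|-a$ points of $A'$, while $P$ has at most $a$. Hence $|Q\setminus P|\ge|A'|-2a>r$, a contradiction.
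- The case $P\supseteq P^*$ and $Q\subseteq Q^*$ is symmetric.

Therefore $P\supseteq P^*$ and $Q\supseteq Q^*$, and
$$|P\cup Q|-r\ \ge\ |A|+|A'|-2a-r\ >\ \max\{|A|,|A'|\}.\qquad∎$$

Applying the lemma to the sets $G_i$ gives the following.

**Fact 2.** *Let $x\in G_i$. Then $G_i\subseteq\Gamma_{g_i}(x)$. If $t\le g_i$, then $\Gamma_t(x)\subseteq G_i\cup B$, and $\Gamma_t(y)\cap G_i=\emptyset$ for every $y\in G\setminus G_i$.*

Call a set *$t$-pure* if, for every $i$ with $g_i\ge t$, it is disjoint from $G_i$ or contained in $G_i\cup B$. A $t$-pure set is also $t'$-pure for all $t'\ge t$.

**Fact 3.** *If two $t$-pure sets share more than $h$ points, their union is $t$-pure.*

*Proof.* The sets share a good point $z$. Suppose one of them meets $G_i$, where $g_i\ge t$. That set lies in $G_i\cup B$, so $z\in G_i$. Then the other set also meets $G_i$ and lies in $G_i\cup B$. ∎

**Lemma 2.** *Every set $K_t(u)$ formed in Step 2, accepted or not, is $t$-pure. If $u\in G_i$ and $t=g_i$, then $K_t(u)$ is formed, is accepted, and contains $G_i$.*

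*Proof.* Suppose $K_t(u)$ contains $x\in G_i$ and $y\in G\setminus G_i$, where $g_i\ge t$. Both $\Gamma_t(x)$ and $\Gamma_t(y)$ contain at least $t$ of the at most $t+h$ points of $\Gamma_t(u)$. So they share at least $t-h>h\ge b$ points. By Fact 2 all their common points are bad, a contradiction.

If $u\in G_i$ and $t=g_i$, Fact 2 gives $G_i\subseteq\Gamma_t(y)\subseteq G_i\cup B$ for all $y\in G_i$, including $y=u$. Hence $|\Gamma_t(u)|\le t+h$ and $G_i\subseteq K_t(u)$. ∎

The rest of the correctness proof uses only three features of Step 2. We name them for reuse in Section 5.

- **(A1)** If a set is accepted for $u$ at level $t$, then it is a subset of $\Gamma_t(u)$ with at least $t$ points, and $|\Gamma_t(u)|\le t+h$.
- **(A2)** Every set accepted at level $t$ is $t$-pure.
- **(A3)** For every $i$, some set accepted at level $g_i$ contains $G_i$.

**Lemma 3.** *Under (A1)–(A3), for every $i$ there is a blob $V_i$ with $V_i\cap G=G_i$.*

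*Proof.* Let $U_t(u)$ be the region of $u$ after level $t$, with $U_{t_0-1}(u)=\emptyset$. By (A1), $U_t(u)\subseteq\Gamma_t(u)$, and a nonempty region has at least $t_0>2h$ points.

We first show by induction on $t$ that $U_t(u)$ is $t$-pure. The only nontrivial case is that $U_{t-1}(u)$ is nonempty and a set $K$ is accepted for $u$ at level $t$. Both sets lie in $\Gamma_t(u)$, and by (A1) the set $K$ omits at most $h$ points of $\Gamma_t(u)$. So $K$ shares more than $h$ points with $U_{t-1}(u)$, and (A2) and Fact 3 complete the step.

Now fix $i$ and let $t=g_i$. By (A3) there is a pivot $u^*$ with $G_i\subseteq U_t(u^*)$. Let
$$J=\{u:U_t(u)\cap G_i\ne\emptyset\}.$$
We claim that $J$ is a component of $H_t$.

- If $u\in J$, then $U_t(u)\subseteq G_i\cup B$ by purity. So $U_t(u)$ has more than $2h-b\ge h$ points of $G_i$, and $u$ equals or is adjacent to $u^*$.
- If $v$ is adjacent to some $u\in J$, their regions share a good point. That point is in $G_i$, so $v\in J$.

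Every point of $G_i$ has an owner by the end of level $t$. The owner's region contains the point, so the owner is in $J$. Conversely, every point owned by a pivot in $J$ lies in $G_i\cup B$. Thus the blob of $J$ has good part exactly $G_i$. ∎

We call the sets $\widehat L$, where $L$ is a base, the *cells*.

**Lemma 4.** *Under (A1)–(A3), the sets $\widehat V_1,\dots,\widehat V_k$ form a pruning of $\mathcal T$, and $\widehat V_i\cap G=G_i$. The cells partition $S$. Each cell has more than $2h$ points and lies in one $\widehat V_i$.*

*Proof.* Each $V_i$ is heavy because $g_i>2h$. No $V_i$ contains another, so they are pairwise disjoint. A base contains a good point and therefore meets some $V_i$. By laminarity and minimality, it lies in that $V_i$. Hence each $\phi(z)$ lies in exactly one $V_i$, and the sets $\widehat V_i$ partition $S$.

If $z\in G_i$, the smallest heavy node containing $z$ lies in $V_i$, so $z\in\widehat V_i$. As this holds for all $i$, we get $\widehat V_i\cap G=G_i$.

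Finally, for a base $L$ we have $\widehat L=\{z:\phi(z)=L\}\supseteq L$, and $L\subseteq V_i$ implies $\widehat L\subseteq\widehat V_i$. This proves the statements about cells. ∎

We turn to the running time. In time $O(n^2\log n)$ we sort all the orders and record the position of every point in every order. Membership in a prefix can then be tested in constant time.

**Lemma 5.** *Given $x$, $y$, and an integer $T>r$, in time $O(T)$ we can compute $\rho(x,y)$ or report that it exceeds $T$.*

*Proof.* Only prefixes of length at most $s=\min\{n,T+r\}$ can give a value of at most $T$. Let $I(p,q)=|N_p(x)\cap N_q(y)|$. The two prefixes agree exactly when
$$I(p,q)\ge\max\{r+1,\,p-r\}\qquad\text{and}\qquad q-I(p,q)\le r.$$
For fixed $p$, both $q-I(p,q)$ and the union size $p+q-I(p,q)$ are nondecreasing in $q$. So it suffices to examine the least $q\le s$ that satisfies the first inequality. Call it $q(p)$, and put $q(p)=s$ if there is none.

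For $p\le2r+1$, the first inequality reads $I(p,q)\ge r+1$. Since $I$ is nondecreasing in $p$, the value $q(p)$ is nonincreasing on this range. For $p\ge2r+1$, the inequality reads $p-I(p,q)\le r$. Since $p-I$ is nondecreasing in $p$, the value $q(p)$ is nondecreasing on this range.

We can therefore visit all pairs $(p,q(p))$ with $O(s)$ unit changes of $p$ or $q$. Each change updates $I$ by one membership test. We take the smallest union among the visited pairs that agree, subtract $r$, and compare with $T$. If no visited pair agrees, then $\rho(x,y)>T$. ∎

**Lemma 6.** *Algorithm 1 can be implemented in time $O(n^3)$. Given the accepted sets as lists, Steps 3–5 take time linear in the total length of these lists plus $O(n^2+n\sum_u|U_n(u)|)$.*

*Proof.* We maintain all counts $|U(u)\cap U(v)|$. Adding a new point to a region changes at most $n$ counts and reveals any new edges of $H_t$. Components merge at most $n-1$ times, and relabeling costs $O(n)$ per merge. Listing the blobs and linking them to those of the previous level costs $O(n)$ per level. A hierarchy has $O(n)$ distinct nodes, so Step 5 costs $O(n^2)$. This proves the second statement, and that bound is $O(n^3)$.

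By Lemma 5 with $T=n$, Step 1 costs $O(n^3)$. For Step 2 we maintain all counts $|\Gamma_t(y)\cap\Gamma_t(u)|$. Over the whole run there are at most $n^2$ insertions into the sets $\Gamma_t(\cdot)$, each costing $O(n)$. Given the counts, Step 2 costs $O(n^2)$ per level. ∎

*Proof of Theorem 1.* We have $g_i\ge|C_i|-b>\max\{4a+b,2b\}$, so (1) holds with $r=2a+b$ and $h=b$. Property (A1) holds by construction, and (A2) and (A3) hold by Lemma 2. Lemmas 4 and 6 finish the proof. ∎

**Note.** The algorithm of Balcan et al. (2014) needs to know only the sum $\alpha+\nu$. With that information we can take $h=\lfloor(\alpha+\nu)n\rfloor$ and $r=2h$. Then (1) holds whenever all clusters have size greater than $4(\alpha+\nu)n$, because $4h\ge r+2a+b$.

## 4 A More General Property: Boundary Points

A point near the border of its cluster may have a good neighborhood only at a smaller scale. The following property allows such points.

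**Property 2.** The similarity function satisfies the **grouped weak $(\alpha,\beta,\nu)$-good neighborhood** property if there are a set $B$ of at most $\nu n$ bad points and a partition of every $G_i$ into one or more *groups* such that, for every group $A\subseteq G_i$,

- every point of $A$ fits $A$, and
- at least a $\beta$ fraction of the points of $A$ fit $G_i$.

We call a good point *interior* if it fits its $G_i$. Property 1 is the case in which each $G_i$ is a single group.

The weak good neighborhood property of Balcan et al. (2014) gives each point $p$ its own set $A_p$ with these two conditions, and their analysis relies on these sets being laminar. When they are, the maximal ones are groups in our sense. We put the partition into the definition because the problem is unsolvable if the sets may be chosen freely and cross; see the note in Section 6.2.

For disjoint sets $U,V$, define a median of medians. Let $\Delta(U,V)$ be the least $t$ such that more than half of the points $x\in U$ satisfy $|\Gamma_t(x)\cap V|>|V|/2$.

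---

**Algorithm 2: Median Linkage on Cells**

**Step 1.** Run Algorithm 1 and take its cells as the initial blobs.

**Step 2.** While there are at least two blobs, merge an ordered pair of distinct blobs $U,V$ that minimizes $\Delta(U,V)$.

**Output:** all blobs that appear in this process, together with the singletons.

---

**Theorem 2.** *Suppose Property 2 holds and every group has at least $g$ points, where*
$$g>\max\{4\alpha+\nu,\,2\nu\}\,n\qquad\text{and}\qquad\beta>\frac12+\frac{\nu n}{2g}.$$
*Then Algorithm 2 outputs, in time $O(n^3)$, a hierarchy with a pruning of $k$ nodes in which every point outside $B$ is correct.*

For example, $\beta\ge3/4$ suffices for every admissible $g$, and $\beta\ge7/12$ suffices when $g>6(\alpha+\nu)n$.

### 4.1 Correctness with Boundary Points

We begin with the one property of $\Delta$ that we need.

**Fact 4.** *If $U'\subseteq U$ and $V'\subseteq V$ are strict majorities, then $\Delta(U,V)$ and $\Delta(V,U)$ lie between the minimum and the maximum of $\rho$ on $U'\times V'$.*

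*Proof.* When $t$ is the maximum, $U'$ and $V'$ witness the condition that defines $\Delta(U,V)$. Conversely, two strict majorities of a set intersect. So if the condition holds at $t$, then some $x\in U'$ has a point of $V'$ in $\Gamma_t(x)$. The same applies to $\Delta(V,U)$, since $\rho$ is symmetric. ∎

The assumptions of Section 3.2 hold with the groups in place of the $G_i$. By Lemma 4, every cell has more than $2b$ points, and its good part lies in a single group. Consequently, the good points form a strict majority of every blob.

If the good part of a blob is a union of groups of total size $s\ge g$, then even the interior points form a strict majority. Indeed, $(2\beta-1)s>b$ gives $\beta s>(s+b)/2$.

**Lemma 7.** *Let $F$ be a group or one of the sets $G_i$. Throughout Algorithm 2, a blob whose good part is a proper subset of $F$ is merged only with another such blob.*

*Proof.* We use induction on the merges. Suppose the claim has held so far and $U$ is a blob with $U\cap G\subsetneq F$. Initially, every blob meeting $F$ has its good part inside $F$. By the induction hypothesis, this stays true until one blob contains all of $F$, which has not yet happened. So every blob meeting $F$ has a proper subset of $F$ as its good part, and there is such a blob $U'\ne U$.

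Let $V$ be a blob disjoint from $F$. It suffices to show that $\Delta(U,V)$ and $\Delta(V,U)$ exceed $|F|$, while some pair of distinct blobs has value at most $|F|$. Note that every good point of $V$ fits its own group, which is disjoint from $F$.

- Suppose $F$ is a group. All good points of $U$ and $U'$ fit $F$. Lemma 1 and Fact 4 give $\Delta(U,U')\le|F|$ and $\Delta(U,V),\Delta(V,U)>|F|$.

- Suppose $F=G_i$. If $U\cap G$ is a proper subset of a group, the first case already shows that $U$ is not merged with $V$. Otherwise, by the induction hypothesis for groups, $U\cap G$ is a union of groups. A strict majority of $U$ then fits $G_i$, so Lemma 1 and Fact 4 give $\Delta(U,V),\Delta(V,U)>g_i$.

  If $U'\cap G$ is also a union of groups, the interior points of $U$ and $U'$ give $\Delta(U,U')\le g_i$. If not, $U'\cap G$ is a proper subset of a group $A\subseteq G_i$, and the first case provides a pair with value at most $|A|\le g_i$. ∎

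*Proof of Theorem 2.* By Lemma 7, the first blob that contains $G_i$ has good part exactly $G_i$. None of these $k$ blobs contains another, so they are disjoint. They are unions of cells and every cell has a good point, so they cover $S$.

There are fewer than $n$ merges. Before each one, linear-time selection computes $\Delta(U,V)$ in time $O(|U||V|)$, which sums to $O(n^2)$ over all pairs. Together with Lemma 6, the total is $O(n^3)$. ∎

## 5 The Near-Quadratic Algorithm

We return to Property 1. At level $t$ the algorithm looks for sets of size about $t$, so it is enough to use about $(n/t)\log n$ random pivots. By Lemma 5, comparing one pivot with all points up to level $t$ costs $O(nt)$, and the two factors of $t$ cancel.

The difficulty is that the test in Step 2 must be exact, since at the threshold a single point can decide it. We therefore run the exact test on the sampled points only, and let those that pass vote on the others. The vote has a constant margin, because $|B|<t/2$.

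### 5.1 Sampled Prefix Overlap Linkage

---

**Algorithm 3: Sampled Prefix Overlap Linkage**

**Input:** as in Algorithm 1, and $\delta\in(0,1)$.

Let $\lambda=\lceil32\ln(4n^2/\delta)\rceil$. Draw independent uniform numbers $\xi(u)\in[0,1]$ for $u\in S$, and put
$$R_t=\{u:\xi(u)\le\lambda/t\},\qquad\theta_t=\tfrac34\min\{t,\lambda\}.$$
Run Algorithm 1, computing $\rho$ only as far as needed, with Step 2 replaced by the following.

**Step 2′.** For each $u\in R_t$ with $|\Gamma_t(u)|\le t+h$, let
$$W_t(u)=\{v\in R_t\cap\Gamma_t(u):|\Gamma_t(v)\cap\Gamma_t(u)|\ge t\},$$
$$K'_t(u)=\{y\in\Gamma_t(u): y\in\Gamma_t(v)\text{ for at least }\theta_t\text{ points }v\in W_t(u)\}.$$
Accept $K'_t(u)$ for $u$ if it has at least $t$ points.

---

**Theorem 3.** *Fix a target clustering that satisfies the hypothesis of Theorem 1. With probability at least $1-\delta$, Algorithm 3 runs in time $O(n^2\log^2(n/\delta))$ and outputs a hierarchy with a pruning of $k$ nodes in which every good point is correct.*

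### 5.2 Correctness and Running Time

**Lemma 8.** *With probability at least $1-\delta$, all of the following hold.*

1. *$|R_t\cap B|<\theta_t$ for $t_0\le t\le n$.*
2. *$|R_{g_i}\cap G_i|\ge\theta_{g_i}$ for every $i$.*
3. *$|R_t|\le2\lambda n/t$ for $1\le t\le n$.*
4. *$|R_t\cap\Gamma_t(u)|\le3\lambda$ whenever $t_0\le t\le n$ and $|\Gamma_t(u)|\le t+h$.*

*Proof.* Recall that $|B|\le h<t/2$ for $t\ge t_0$. At levels $t\le\lambda$ we have $R_t=S$, and all four statements hold with certainty.

For $t>\lambda$ we use the Chernoff bounds. Let $X$ be a sum of independent indicators and $0<\varepsilon\le1$. If $\mathbf EX\le\mu$, then $\Pr[X\ge(1+\varepsilon)\mu]\le e^{-\varepsilon^2\mu/3}$. If $\mathbf EX=\mu$, then $\Pr[X\le(1-\varepsilon)\mu]\le e^{-\varepsilon^2\mu/2}$.

The sets $B$, $G_i$, and $\Gamma_t(u)$ do not depend on the sample. For the four statements, take $(\mu,\varepsilon)$ to be
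$$(\lambda/2,\tfrac12),\qquad(\lambda,\tfrac14),\qquad(\lambda n/t,1),\qquad(3\lambda/2,1).$$
Each individual event fails with probability at most $e^{-\lambda/32}\le\delta/(4n^2)$, and there are at most $3n+n^2\le4n^2$ events. ∎

*Proof of Theorem 3.* Assume the conclusions of Lemma 8. By Lemma 4, correctness follows once we verify (A1)–(A3). Property (A1) holds by construction. Note also that $W_t(u)=R_t\cap K_t(u)$, where $K_t(u)$ is the set of Algorithm 1. So $W_t(u)$ is $t$-pure by Lemma 2.

For (A2), suppose $K'_t(u)$ contains $x\in G_i$ and $y\in G\setminus G_i$, where $g_i\ge t$. Fewer than $\theta_t$ points of $W_t(u)$ are bad. So there are good points $v,v'\in W_t(u)$ with $x\in\Gamma_t(v)$ and $y\in\Gamma_t(v')$. By Fact 2, $v\in G_i$ and $v'\notin G_i$. This contradicts the purity of $W_t(u)$.

For (A3), let $t=g_i$. The set $R_t\cap G_i$ has at least $\theta_t>0$ points; let $u$ be one of them. By Lemma 2, $W_t(u)$ is formed and contains $R_t\cap G_i$. By Fact 2, each of these points $v$ has $G_i\subseteq\Gamma_t(v)$. Hence $G_i\subseteq K'_t(u)$, and this set is accepted.

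For the running time, let $T(u)$ be the largest $t\le n$ with $u\in R_t$. The sets $R_t$ are nested, so
$$\sum_uT(u)=\sum_{t=1}^n|R_t|=O(\lambda n\log n). \tag{2}$$
After sorting, the work has three parts.

- *Dissimilarities.* Step 2′ uses $\Gamma_t(u)$ only for $u\in R_t$. For each $u$ with $T(u)\ge t_0$ and each $y$, we apply Lemma 5 once with $T=T(u)>r$. We then list $\Gamma_t(u)$ in time $O(n)$ for each $t\le T(u)$. By (2), the total is $O(\lambda n^2\log n)$.
- *Tests and votes.* For one pair $(t,u)$, we compare at most $3\lambda$ sampled points with at most $3t/2$ points. The total is $\sum_t|R_t|\cdot O(\lambda t)=O(\lambda^2n^2)$. This also bounds the total length of the accepted sets.
- *Linking.* A nonempty region $U_n(u)$ lies in $\Gamma_t(u)$ for the last level $t$ at which a set was accepted for $u$. So $|U_n(u)|\le\frac32T(u)$. By Lemma 6 and (2), the remaining cost of Steps 3–5 is $O(\lambda n^2\log n)$.

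Since $\lambda=O(\log(n/\delta))$, the theorem follows. ∎

## 6 Lower Bounds

We say that a hierarchy *serves* a target if it has a pruning that is $\nu$-close to the target. To show that a condition cannot be weakened, we construct one similarity function with several valid targets that no hierarchy serves together. Such a bound applies to all algorithms, whatever their running time.

In every construction $\mathrm{sim}(x,x)=1$, unspecified similarities are $0$, and ties may be broken arbitrarily. The constructions use *anchors*, which are sets of more than $2b$ points that none of the targets splits.

**Fact 5.** *Suppose a hierarchy serves two targets. Let $w$ be the node matched, for one target, to the cluster containing an anchor $D$. Let $w'$ be matched, for the other target, to a cluster disjoint from $D$. Then $w\not\subseteq w'$. Consequently, if both targets separate anchors $D$ and $D'$, then the node for $D$ in one target is disjoint from the node for $D'$ in the other.*

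*Proof.* The node $w$ has at least $|D|-b>b$ points of $D$. The node $w'$ has at most $b$, since all of them are misclassified. For the last statement, neither node contains the other, so laminarity makes them disjoint. ∎

### 6.1 The Cluster Size Condition Is Optimal

**Theorem 4.** *Let $a,b\ge0$ be integers, not both zero. Let $m=\max\{4a+2b,3b\}$, $n\ge6m$, $\alpha=a/n$, and $\nu=b/n$. There are a symmetric similarity function on $n$ points and at most three targets with the following properties.*

- *Each target satisfies the $(\alpha,\nu)$-good neighborhood property and has five clusters, all of size at least $m$.*
- *No hierarchy serves all the targets.*

*Hence every algorithm, even if it is randomized and knows $\alpha$, $\nu$, and $k$, fails on one of these targets with probability at least $1/3$.*

*Proof.* Divide $S$ into anchors $D_1,\dots,D_5$, each of size at least $m>2b$, and a set $M$ of size $m$. Divide $M$ into blocks $X,Y,Z,E$ with $|E|=b$, as follows.

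- **Case I: $4a>b$.** Let $|X|=|Y|=2a$ and $|Z|=b$. Fix an $a$-regular bipartite graph between $X$ and $Y$.
- **Case II: $4a\le b$.** Let $|X|=|Y|=b$ and $Z=\emptyset$. Take the complete bipartite graph between $X$ and $Y$.

The similarity is $3/4$ for distinct points in the same anchor or block, for the edges of the bipartite graph, and between $Z$ and $X\cup Y$. It is $1/2$ between $D_1$ and $X$, between $D_2$ and $Y$, between $D_3$ and $E$, and between $D_4$ and $D_5$. The targets are:

| Target | Case | Clusters | Bad set |
|---|---|---|---|
| $\mathcal C^0$ | I, II | $D_1,\ D_2,\ D_3,\ D_4\cup D_5,\ M$ | $E$ |
| $\mathcal C^1$ | I | $D_1\cup X,\ D_2\cup Y,\ D_3\cup E,\ D_4\cup Z,\ D_5$ | $Z$ |
| $\mathcal C^2$ | II | $D_1\cup X,\ D_2,\ D_3\cup E,\ D_4\cup Y,\ D_5$ | $Y$ |
| $\mathcal C^3$ | II | $D_1,\ D_2\cup Y,\ D_3\cup E,\ D_4,\ D_5\cup X$ | $X$ |

We first check Property 1. Each bad set has exactly $b$ points. Apart from the points of $X\cup Y$ in Case I, every good point is strictly more similar to all good points of its cluster than to any other good point. Now let $x\in X\cup Y$ in Case I.

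- In $\mathcal C^0$, the points with similarity at least $3/4$ to $x$ are all but $a$ of the points of its good set $X\cup Y\cup Z$.
- In $\mathcal C^1$, the good points with positive similarity to $x$ are its good set and $a$ further points.

In both targets $x$ fits its good set.

Suppose one hierarchy serves all the targets of the relevant case. Let $v$ be the node matched to $M$ for $\mathcal C^0$, so $|v\cap M|\ge m-b$. For $s\ge1$, let $w_i^s$ be the node matched to the cluster of $\mathcal C^s$ that contains $D_i$.

By Fact 5, $w_i^s\not\subseteq v$. So $w_i^s$ contains $v$ or is disjoint from it. For fixed $s$ the nodes $w_i^s$ are disjoint, so at most one of them meets $v$. It follows that

> $(*)$ the points of $v\cap M$ that are correct for $\mathcal C^s$ lie in a single one of the blocks $X,Y,Z,E$.

In Case I, $(*)$ shows that the number of points misclassified for $\mathcal C^1$ is at least
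$$m-b-\max\{2a,b\}=b+4a-\max\{2a,b\}>b,$$
a contradiction.

In Case II we have $b\ge1$ and $|v\cap M|\ge2b$. For each $s\in\{2,3\}$, at most $b$ points of $v\cap M$ are correct, by $(*)$, and at most $b$ are misclassified. So $|v\cap M|=2b$, exactly $b$ of these points are correct, and every point outside $v\cap M$ is correct.

Since some point of $v\cap M$ is correct for each of the two targets, we have $v\subseteq w_i^2$ for some $i\in\{1,3,4\}$ and $v\subseteq w_j^3$ for some $j\in\{2,3,5\}$. By Fact 5, $i=j=3$. The $b$ correct points of $v\cap M$ are therefore the points of $E$, and $v$ misses $b$ points of $X\cup Y$. Such a point is correct for both targets, so it lies in $w_1^2\cap w_5^3$ or in $w_4^2\cap w_2^3$. Both sets are empty by Fact 5, a contradiction. ∎

### 6.2 The Boundary Condition Is Optimal

The good sets in Theorem 4 have size at least $\max\{4a+b,2b\}$. So the condition on $g$ in Theorem 2 cannot be weakened, even for $\beta=1$. The condition on $\beta$ is also exact.

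**Theorem 5.** *Let $g>b\ge0$ be integers with $g+b$ even. Let $n\ge8g$, $\nu=b/n$, and $\beta=\frac12+\frac b{2g}$. There are a symmetric similarity function on $n$ points and two targets that satisfy Property 2 with $\alpha=0$ and groups of size at least $g$, such that no hierarchy serves both.*

*Proof.* Divide $S$ into anchors $D_1,D_2,D_3$ of size at least $2g$ and a set $M=X\cup Y$ with $|X|=|Y|=(g+b)/2$. For distinct points, the similarity is

- $3/4$ inside each anchor and inside $M$;
- $1/2$ between $D_1$ and $X$, and between $D_2$ and $Y$;
- $1/4$ between $D_1$ and $Y$, and between $D_2$ and $X$.

Choose $B_1\subseteq Y$ and $B_2\subseteq X$ of size $b$. The two targets, with bad sets $B_1$ and $B_2$ respectively, are
$$\{D_1\cup(M\setminus B_1),\ D_2,\ D_3\cup B_1\}\qquad\text{and}\qquad\{D_1,\ D_2\cup(M\setminus B_2),\ D_3\cup B_2\}.$$

For the first target, take the anchors and $M\setminus B_1$ as groups. Every good point fits its group. All points of the anchors and of $X$ are interior, and $X$ is a $\beta$ fraction of $M\setminus B_1$. The second target is symmetric.

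Every point of $M$ is placed with different anchors by the two targets. By Fact 5, a hierarchy serving both misclassifies each such point for at least one of them. This is impossible, since $|M|=g+b>2b$. ∎

**Note.** A variant explains why Property 2 asks for a partition. Take $a=1$, $b=0$, $|X|=s$, $|Y|=s^2$, and anchors larger than $s$. Change the similarity inside $X$ to $7/8$ and inside $Y$ to $5/8$. In the first target, cover $M$ by the crossing sets $X\cup\{y\}$ for $y\in Y$. In the second, use $M$ itself. All these sets have more than $s$ points and satisfy the two conditions of Property 2 with $\beta=s/(s+1)$. By the same argument, no hierarchy serves both targets, however large $s$ is.

### 6.3 Quadratic Time Is Needed in the Worst Case

**Fact 6.** *An algorithm that serves every valid target for $\alpha=\nu=0$ with probability at least $2/3$ must evaluate $\Omega(n^2)$ similarities in the worst case.*

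*Proof.* Give one uniformly random pair similarity $1/2$. This pair and the remaining singletons form a valid target, and serving it requires the pair to be a node.

Suppose the algorithm makes at most $q$ evaluations. Fix its random choices, and consider the run in which every evaluation on distinct points returns $0$. The output of this run has at most $n/2$ nodes of size two. The algorithm can succeed only if the hidden pair is one of these nodes or one of the pairs evaluated in this run. Hence $q+n/2\ge\frac23\binom n2$. ∎

## 7 Discussion

We have shown that $\max\{4\alpha+2\nu,3\nu\}\,n$ is the exact cluster size threshold for achieving error $\nu$ under the good neighborhood property, whenever this quantity is at most $n/6$. Above the threshold, near-quadratic time suffices. At the threshold, a suitable tree need not exist.

Some questions remain open. Our near-quadratic algorithm is randomized and covers Property 1 only; we do not know whether it can be derandomized or extended to the full range of Theorem 2. Fact 6 uses very small clusters, so subquadratic time may be possible at the exact threshold when $\alpha+\nu$ is a constant. Finally, our algorithms take the noise parameters as input, and we have not evaluated them experimentally.
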